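# A Dichotomy for the Gradient Projection Path with Bounds and Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact line search in the gradient projection method can be performed by tracing the piecewise linear path obtained by projecting a ray onto the feasible set. Hager and Park showed how to do this for bounds and one linear equation. We determine the systems of equations for which the path has few pieces. Consider any class of real linear systems closed under fixing, eliminating and rescaling variables, with worst-case bounds, diagonal weights, feasible starting point and direction. The number of break points is polynomial in the number $n$ of variables if and only if the class has bounded branch-depth. Exact line search for a quadratic cost with rational data then takes polynomial time. In every other class the worst case is at least $n^{(1/2-o(1))\log_2 n}$. Up to scaling and limits, the only obstruction is the system of inventory balance equations, whose worst case is $n^{\Theta(\log n)}$.

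**Mathematics Subject Classifications.** 90C52, 90C20, 90C31, 05B35.

**Key words.** bound constraints, branch-depth, break points, gradient projection, line search.

## 1. Introduction

Suppose that a function $f$ is to be minimized over

$$\mathcal K=\{x\in\mathbb R^n:\ Ax=b,\ \ l\le x\le u\}, \tag{1}$$

where the bounds are finite. Let $W$ be a diagonal matrix of positive weights $w_i$, and let $P$ be the projection onto $\mathcal K$ in the norm $\|x\|_w^2=\sum x_i^2/w_i$. This is Euclidean projection after a rescaling of the variables. Starting from $y_0\in\mathcal K$, the gradient projection method moves along the path

$$x(\alpha)=P(y_0+\alpha d),\qquad \alpha\ge0, \tag{2}$$

with $d=-W\nabla f(y_0)$. An exact line search minimizes $f$ over the whole path. The path is continuous and piecewise linear, and its *break points* are the discontinuities of its derivative.

Hager and Park [13] proposed this nonlocal search for hard problems with simple constraints, such as the continuous formulation of graph partitioning [12]. They showed how to trace (2) when $A$ has one row. Their proposal raises the question of how simple the constraints must be.

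Some restriction is needed. The dual lasso path is a projected ray, and it can have exponentially many pieces [18]; see also [8]. Gupta, Mortagy and Pokutta [10] prove linear bounds for the cube and the simplex, report an extension to acute polytopes, and ask for broader classes with few break points. Klimm, Lippke and Warode [15] bound the break points of a related problem over laminar polymatroids in terms of their height.

In this paper we answer the question for every minor-closed class of equations in (1). The path is polynomial exactly when the constraint matrix, in standard form, can be built in a bounded number of rounds by forming block diagonal matrices and adding a matrix of rank one. Otherwise the class contains, or approximates, arbitrarily long systems

$$z_t-z_{t+1}=p_t,\quad t=1,\dots,m,\qquad z_{m+1}=0, \tag{3}$$

and these force a superpolynomial path. Equations (3) are the balance equations of a single-item inventory model.

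The dividing parameter is the branch-depth of DeVos, Kwon and Oum [5]. They conjectured that a matroid of large branch-depth has a large fan or a large uniform matroid as a minor; the fan corresponds to (3). Gollin, Hendrey, Mayhew and Oum [9] proved this over fixed finite fields and for bounded branch-width. We use their bounded branch-width theorem, and we show that over the reals the fan is the only obstruction once limits are allowed.

Several of our techniques have earlier sources. The structural argument adapts flip-flatness [6, 17] from graphs to real matrices. The lower bound combines the compute-and-undo device of [1, 2] with composition of zigzag functions, as in [21]. The order $n^{\Theta(\log n)}$, and the halving argument in the Appendix, have precedents in parametric shortest paths [4, 11].

## 2. Constraint Classes

After a translation, $y_0=0$ and $b=0$, so the equations matter only through $V=\ker A\subset\mathbb R^E$, where $E$ indexes the variables. Let $\beta(V)$ be the largest number of break points of (2) over all $l\le0\le u$, $w$ and $d$. Rescaling variables does not change $\beta(V)$.

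A *minor* of $V$ is obtained by fixing some variables at zero and projecting out some others. A *class* $\mathcal V$ is a set of subspaces closed under taking minors, renaming variables, and multiplying variables by nonzero constants. Define

$$\beta_{\mathcal V}(n)=\max\{\beta(V):\ V\in\mathcal V\text{ has at most } n \text{ variables}\}.$$

Every subspace has a *standard form*

$$V=V(B)=\{x:\ x_R=Bx_C\},$$

where $R$ and $C$ partition $E$ and label the rows and columns of $B$. Different standard forms are related by pivots, and the minors of $V$ correspond to the submatrices of its standard forms. We say that $B$ belongs to a class when $V(B)$ does. The *closure* of a class consists of the limits of its members with a fixed number of variables, or equivalently of the entrywise limits of standard forms. It is again a class.

The *graph* of $B$ has vertex set $E$, and joins a row to a column when their entry is nonzero. A *chain of length $m$* is a matrix, or its subspace, whose graph is a path on $m$ vertices. Up to scaling, a chain of length $2m$ is the system (3). An induced path in the graph of a standard form gives a chain minor.

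A zero matrix has *depth* 0. A matrix has depth at most $h+1$ if, up to permutations, it is a matrix of rank at most one plus a block diagonal matrix whose blocks have depth at most $h$. Blocks may be rectangular or have no rows or columns, and their number is unrestricted. This is a matrix analogue of SC-depth [7].

The matroid of $V(B)$ is the column matroid of $[I\ \ {-B}]$. Its connectivity function is

$$\kappa_B(Y)=\operatorname{rank}B[R\cap Y,\,C\setminus Y]+\operatorname{rank}B[R\setminus Y,\,C\cap Y].$$

Its *branch-depth* [5] is the least $k$ for which $E$ is the leaf set of a tree of radius at most $k$ with the following property: $\kappa_B(Y)\le k$ whenever $Y$ is the leaf set of a union of branches at one internal node.

**THEOREM 1.** *For every class $\mathcal V$, the following are equivalent:*

(a) *$\beta_{\mathcal V}(n)$ is bounded by a polynomial in $n$.*

(b) *For some $h$, every member has a standard form of depth at most $h$.*

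(c) *The members have bounded branch-depth.*

(d) *The chains in the closure of $\mathcal V$ have bounded length.*

*If these conditions fail, then $\beta_{\mathcal V}(n)\ge n^{(1/2-o(1))\log_2 n}$.*

The logarithmic order of the exponent cannot be improved.

**THEOREM 2.** *If $\mathcal V$ is the class of all minors of chains, then $\beta_{\mathcal V}(n)\le n^{(1+o(1))\log_2 n}$.*

*Remark 1.* The constraints of [13] have depth at most one. Condition (c) also covers any block diagonal system with blocks of bounded size and a bounded number of linking equations and variables. One example is the assignment of $n$ nodes to a fixed number of sets of prescribed sizes. Limits cannot be omitted from (d): uniform matroids have unbounded branch-depth but no long chain minors.

Section 3 proves that (b) implies (a). Section 4 proves the lower bound when (d) fails. Section 5 proves that (d) implies (c) and that (c) implies (b). Theorem 2 is proved in the Appendix.

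## 3. Paths for Constraints of Bounded Depth

The induction requires several parameters. For $\theta\in\mathbb R^p$ and affine functions $y$ and $b$, consider

$$\min\ \tfrac12\|x-y(\theta)\|_w^2\quad\text{subject to } x_R=Bx_C+b(\theta),\ \ l\le x\le u. \tag{4}$$

When (4) is feasible, the *pattern* of $\theta$ is the set of bounds active at the solution. The optimality conditions are feasibility together with

$$W^{-1}(x-y(\theta))+(\pi,-B^\top\pi)+\eta=0, \tag{5}$$

where $\eta$ lies in the normal cone of the box at $x$. That cone depends only on the pattern. Taking convex combinations of solutions of (5), as in [13, Lemma 1], shows that the parameters with a given pattern form a convex set on which $x$ is affine.

**LEMMA 1.** *If (4) has $N$ patterns, there are at most $pN^2$ affine functions on $\mathbb R^p$ whose signs determine the pattern of every feasible $\theta$.*

*Proof.* Two disjoint nonempty convex sets are weakly separated by a nonconstant affine function. Its sign distinguishes their points except on its zero set, where we continue by induction on the dimension. Thus $p$ functions suffice for each pair of patterns. □

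Let $N_h(n,p)$ be the largest number of patterns in (4) with at most $n$ variables and depth at most $h$. Recall that $H$ affine functions on $\mathbb R^p$ have at most $(2H+1)^p$ sign vectors.

**LEMMA 2.** *We have $N_0(n,p)\le(4n+1)^p$ and*

$$N_{h+1}(n,p)\le\big(2n(p+2)\,N_h(n,p+2)^2+1\big)^{p+2}.$$

*Proof.* If $B=0$, the pattern is determined by comparing $y_C(\theta)$ and $b(\theta)$ with the bounds.

Now let $B=B_0+ac^\top$, with $B_0$ block diagonal and its blocks of depth at most $h$. Given an optimal pair $(x,\pi)$ at $\theta$, put $s=c^\top x_C$ and $t=a^\top\pi$. By (5), $x$ solves (4) with $B$, $b$ and $y_C$ replaced by

$$B_0,\qquad b(\theta)+sa,\qquad y_C(\theta)+tW_Cc.$$

This problem splits into at most $n$ problems, one for each block, with the common parameter $(\theta,s,t)\in\mathbb R^{p+2}$. By Lemma 1, all their patterns are determined by the signs of at most $n(p+2)N_h(n,p+2)^2$ affine functions. Counting sign vectors gives the bound. □

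For fixed $h$ and $p$, it follows that $N_h(n,p)$ is bounded by a polynomial in $n$. When $p=1$, each pattern occupies an interval on which the path is affine. Hence (b) implies (a).

## 4. Oscillation along a Chain

Write $[s]_l^u$ for the point of $[l,u]$ nearest to $s$. A *stage* sends $(\alpha,\lambda)$ to the solution $\mu$ of

$$\mu+G(\alpha,\mu)=\lambda,\qquad G(\alpha,\mu)=w\,[\mu-\alpha\delta]_l^u, \tag{6}$$

where $w>0$, $l<0<u$ and $\delta\in\mathbb R$. A stage is continuous, is nonexpansive in $\lambda$, and moves $\lambda$ by a bounded amount. Stages are composed in $\lambda$, with $\alpha$ held fixed.

Fix $T\ge1$ and $J=[T,T+1]$. Let $\mathcal F_L$ be the set of functions $g$ on $J$ for which the translation $\lambda\mapsto\lambda+g(\alpha)$ is a limit of compositions of at most $L$ stages, uniformly on compact subsets of $J\times\mathbb R$. Since stages are nonexpansive, a composition of such limits is again such a limit, with the numbers of stages added.

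**LEMMA 3.** *The sets $\mathcal F_L$ have the following properties:*

(a) *If $g\in\mathcal F_L$, $g'\in\mathcal F_{L'}$ and $c\in\mathbb R$, then $cg\in\mathcal F_L$ and $g+g'\in\mathcal F_{L+L'}$.*

(b) *The functions $1$ and $\alpha$ belong to $\mathcal F_1$.*

(c) *If $g\in\mathcal F_L$, $c\in\mathbb R$, and $G_1,\dots,G_q$ have the form (6), then*

$$cg(\alpha)-\sum_{i=1}^qG_i(\alpha,g(\alpha))\ \in\ \mathcal F_{2L+q}.$$

*Proof.* Conjugating a stage by $\lambda\mapsto c\lambda$, $c\ne0$, gives a stage. This and composition prove (a).

For (b), take $G=[w\mu+\alpha]_{-c}^{c}$, which has the form (6), and let $w\to0$. The stage tends to translation by $-1$ if $c=1$, and by $-\alpha$ if $c=T+1$.

For (c), observe that $G_i(\alpha,\mu/M)$ has the form (6) for every $M>0$. Translate by $Mg$, apply the $q$ stages defined by these functions, and translate by $(c-M)g$. The displacement of each of the $q$ stages is bounded independently of $M$. On compact sets, its output is therefore $Mg(\alpha)+O(1)$, and it subtracts $G_i(\alpha,g(\alpha))+O(1/M)$. Let $M\to\infty$. □

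With $c_i=(4i-1)/(4q)$, define

$$\psi_q(s)=2qs-q-4q\sum_{i=1}^q\,[s-c_i]_{-1/(4q)}^{1/(4q)}. \tag{7}$$

On $[0,1]$ this function interpolates linearly between the values $0,1,0,\dots$ at the multiples of $1/(2q)$.

Put $g_0(\alpha)=\alpha-T\in\mathcal F_2$. Obtain $g_j$ by applying (7) to $g_{j-1}$, with $q=2^{j-1}$ and with $c_i$ replaced by $c_i\alpha/T$. By Lemma 3, $g_j\in\mathcal F_{L_j}$ with $L_j\le2L_{j-1}+2^j$. Hence $L_k\le(k+2)2^k$.

As $T\to\infty$, the function $g_k(T+\tau)$ tends uniformly on $0\le\tau\le1$ to $\psi_{2^{k-1}}\circ\dots\circ\psi_2\circ\psi_1(\tau)$. This composition takes the values 0 and 1 alternately at the multiples of $1/S$, where

$$S=2^{k(k+1)/2}.$$

Fix $T$ large and put $\alpha_i=T+i/S$ for $0\le i\le S$. Some composition of at most $L_k$ stages, applied to $\lambda=0$, has outputs at the $\alpha_i$ that lie alternately at distance less than $1/4$ from 0 and from 1. Append a stage with $w=1$, $\delta=0$ and wide bounds, which halves the output. Denote the resulting functions by $G_1,\dots,G_m$, where $m\le L_k+1$, and their parameters by $w_t,\delta_t,l_t,u_t$.

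We now realize these stages in the system (3). For $0<\epsilon<1$, use the following data:

- The variable $p_t$ has weight $\epsilon^tw_t$, direction $-\epsilon^tw_t\delta_t$, and range $\epsilon^tw_t[l_t,u_t]$.
- The variable $z_t$ has weight $\epsilon^t$, direction 0, and symmetric bounds too wide to become active.

The starting point 0 is feasible and lies in the interior of the box. If $\lambda_t$ is the multiplier of the $t$th equation and $\lambda_0=0$, the optimality conditions give

$$p_t=\epsilon^tG_t(\alpha,\lambda_t),\qquad z_t=\epsilon^t(\lambda_{t-1}-\lambda_t).$$

Since $z_{t+1}=\sum_{s>t}p_s=O(\epsilon^{t+1})$, equation (3) becomes

$$\lambda_t+G_t(\alpha,\lambda_t)=\lambda_{t-1}+O(\epsilon).$$

Thus the multipliers converge to the outputs of the successive stages as $\epsilon\to0$. For small $\epsilon$,

$$\epsilon^{-m}p_m(\alpha_i)\ \text{ is alternately at distance less than } \tfrac18 \text{ from } 0 \text{ and from } \tfrac12. \tag{8}$$

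The path therefore has at least $S-1$ break points.

Suppose that (d) fails. Then the matrix $B$ of (3) is a limit of matrices $B^\nu$ in the class. Keep the same weights, bounds and direction for $B^\nu$. Limits of feasible points for $B^\nu$ are feasible for $B$. Conversely, if $x$ is feasible for $B$ and $0<c<1$, then $c(B^\nu x_C,x_C)$ is feasible for $B^\nu$ when $\nu$ is large, because 0 is interior to the box. Hence the projections converge at each $\alpha_i$, and (8) holds for some $B^\nu$. We conclude that

$$\beta_{\mathcal V}\big(2(k+2)2^k+2\big)\ge2^{k(k+1)/2}-1\quad\text{for every } k\ge1.$$

This is the lower bound in Theorem 1. In particular, (a) implies (d).

*Remark 2.* These break points are visible in the cost. The path just constructed is the gradient projection path at 0 of the convex quadratic $f(x)=-d^\top W^{-1}x+Mp_m^2$. For large $M$, (8) shows that $f(x(\alpha))$ has at least $S/2-1$ valleys separated by strictly higher values.

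## 5. Structure of Classes without Long Chains

Call a class *tame with bound $t$* if its closure contains no chain of length $t$. Since $V(B)^\perp=V(-B^\top)$, transposition preserves tameness. We use two published results on the branch-width of a matroid.

- If a family of matroids has unbounded branch-width, then its members contain arbitrarily large *well-linked* sets $X$, meaning that $\kappa(Y)\ge\min(|X\cap Y|,|X\setminus Y|)$ for all $Y$ [19, Section 5].
- A matroid of branch-width at most $w$ and branch-depth at least $3(3w)^{2n}$ has a fundamental graph containing an induced path on $2n-1$ vertices [9, Theorem 1.2 and Proposition 3.12].

The fundamental graphs here are the graphs of the standard forms. To deduce (c) from (d), it therefore suffices to show that a tame class has bounded branch-width.

**LEMMA 4.** *Let $k$ be fixed.*

(a) *The matrices that differ by rank at most $k$ from a member of a tame class lie in a tame class.*

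(b) *If $\operatorname{rank}(B-B')\le k$ and $V(B')$ has a minor that is a direct sum of $2k+1$ chains of length $m$, then $V(B)$ has a chain minor of length $m$.*

*Proof.* Call two subspaces *adjacent* if one contains the other with codimension at most one. Adding a matrix of rank one to $B$ changes $V(B)$ by two adjacent steps. Adjacency is preserved by passing to orthogonal complements, to corresponding minors, and to limits.

For (a), the subspaces adjacent to members of a class form a class. By compactness, a chain in its closure is adjacent to a member of the original closure. So it is enough to show that a subspace $V$ adjacent to a chain $V(B)$ of length $m$ has a chain minor of length at least $(m-3)/2$. By duality, assume that

$$V=\{x\in V(B):\ g^\top x_C=0\},\qquad g\neq0.$$

Solve this equation for a variable $x_c$ with $g_c\ne0$. Only the rows adjacent to $c$ change. Removing $c$ and its at most two neighbors leaves the required chain.

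For (b), it is enough to show that one adjacent step costs at most one summand. By duality, let $V$ be cut out of $\bigoplus V_i$ by a linear equation that is nontrivial on some $V_i$. Projecting out the variables of that summand removes the equation and leaves the direct sum of the others. □

The next lemma finds approximate chains among vectors in general position. It is related to Pór's theorem on vector sequences [20].

**LEMMA 5.** *Given $q\ge2$ and a small $\epsilon>0$, every sufficiently long list of vectors in general position in $\mathbb R^q$ contains $2q-1$ vectors which, after a linear change of coordinates and individual scaling, are coordinatewise within $\epsilon$ of*

$$\pm e_1,\ \ \pm e_1\pm e_2,\ \ \pm e_2,\ \dots,\ \pm e_{q-1}\pm e_q,\ \ \pm e_q. \tag{9}$$

*Proof.* In a sublist of length $q+2$, let $a,b,c,d$ occupy four consecutive positions and let $U$ consist of the other vectors. Write $[xy]=|\det(U,x,y)|$. By Ramsey's theorem, we can pass to a long list in which the truth of

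$$[ab][cd]\le\epsilon\,[ac][bd] \tag{10}$$

depends only on the position of $a$ in the sublist.

We claim that (10) is then always true. For a given position, choose $U$ from the beginning and end of the list. The inequality is invariant under scaling of the vectors. Working modulo $U$, we can therefore take $[xy]=|\xi_x-\xi_y|$ for distinct real numbers $\xi_x$. Pass to a long monotone subsequence. Its smallest gap has more than $1/\epsilon+1$ gaps on one side. If that side is the right, let $a,b$ be the ends of the gap and $c,d$ the last two terms. Then $[ab]\le\epsilon[ac]$ and $[cd]\le[bd]$. The other case is symmetric. This proves the claim.

Now take a sublist $a_1,\dots,a_{q-1},z_1,\dots,z_{2q-1},d_1,\dots,d_{q-1}$, and define

$$g_t(z)=\det(a_1,\dots,a_{t-1},z,d_t,\dots,d_{q-1}),\qquad r_t(i)=\left|\frac{g_{t+1}(z_i)}{g_t(z_i)}\right|.$$

Inequality (10) for $a_t,z_i,z_{i+1},d_t$ says that $r_t(i)\le\epsilon\,r_t(i+1)$. Rescale the functionals $g_t$ so that $r_t(2t)=1$ for all $t<q$. Then $r_t(i)\le\epsilon$ for $i<2t$, and $r_t(i)\ge1/\epsilon$ for $i>2t$. Dividing each vector $(g_t(z_i))_t$ by its largest absolute entry gives (9) to within $\epsilon$. For small $\epsilon$ these vectors span $\mathbb R^q$, so the $g_t$ are coordinates. □

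The kernel of the matrix with columns (9) is a chain of length $2q-1$. Also, the kernel of any submatrix of $B$ is a minor of $V(B)$. Hence, in a tame class with bound $t$, submatrices cannot have arbitrarily many columns in general position in a space of fixed dimension $q>t$.

An *$r$-packing* in a matrix is a list of vertices, all rows or all columns, whose balls of radius $r$ in the graph are disjoint. We work with sequences of matrices having packings whose lengths tend to infinity. To *thin* such a sequence is to pass to a subsequence and to sublists whose lengths still tend to infinity. By Ramsey's theorem, thinning can make any coloring of tuples of a fixed size, with a fixed number of colors, constant.

**LEMMA 6.** *Suppose that matrices from a tame class have $r$-packings whose lengths tend to infinity. After thinning, perturbations of bounded rank turn the packings into $(r+1)$-packings.*

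*Proof.* Let $t$ be a tameness bound. Write the $i$th ball as $H_i\cup Z_i$, where $Z_i$ is the sphere of radius $r$. After transposing if necessary, all spheres consist of columns. Different balls are therefore nonadjacent. The neighbors of $H_i$ lie in its ball, and $H_i$ together with any one or two members of $Z_i$ induces a connected graph. Call the rows outside all the original balls *outer*.

Say that $j$ is *attained* if, after some thinning, each matrix has $j$ outer rows that are linearly independent on the union of any $j$ spheres. The value 0 is attained.

*Step 1: Every attained $j$ is less than $t^3$.*

Let $j\ge1$, and let $\bar c\in\mathbb R^j$ denote the entries of a column $c$ in the $j$ rows. Discard the fewer than $j$ empty spheres. In each $Z_i$, choose columns $c_i^1,\dots,c_i^j$, with repetition allowed, whose images span the same space as the images of all of $Z_i$.

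Thin so that, for each $a$, the vectors $\bar c_i^{\,a}$ are in general position in their span $U^a$, and this span has fixed dimension. Then $\sum_a U^a=\mathbb R^j$, and $\dim U^a\le t$ by Lemma 5. Fix one matrix with a sufficiently long packing.

Select spaces $U^a$ successively, each time increasing the dimension of their sum as much as possible, until the sum is $\mathbb R^j$. The increments are nonincreasing and lie between 1 and $t$. Hence there is a run of $\ell\ge j/t^2$ equal increments. Rename the spaces in the run $U^1,\dots,U^\ell$, and let $U$ be the sum of the spaces selected before it. By the greedy choice, each space in the run has dimension modulo $U$ at most the common increment. Their images modulo $U$ are therefore nonzero and form a direct sum.

Build a basis $D$ of $\mathbb R^j$ from the vectors $\bar c_i^{\,a}$, following the greedy order. Discard the balls that supplied $D$, and pivot on the $j$ rows and the columns in $D$. The rows of the remaining balls vanish on $D$, so the pivot does not change them. Up to sign, the new rows record the coordinates of $\bar c$ in the basis $D$. In particular, they vanish on the columns of each remaining $H_i$.

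For $a\le\ell$, let $v_a$ be a new row corresponding to a basis vector selected from $U^a$. As a functional, $v_a$ is nonzero on $U^a$ and zero on every other space in the run. By general position, it vanishes on fewer than $t$ of the vectors $\bar c_i^{\,a}$. Discard the corresponding balls, and renumber those that remain.

Consider the graph induced by $v_1,\dots,v_\ell$ and the sets

$$H_i\cup\{c_i^i,\ c_i^{i+1}\},\qquad 1\le i<\ell.$$

Each of these sets is connected, and its only neighbors in the induced graph are $v_i$ and $v_{i+1}$. A shortest path from $v_1$ to $v_\ell$ is thus an induced path with at least $\ell$ vertices. Hence $\ell<t$ and $j<t^3$.

*Step 2: After thinning, every outer row agrees with a combination of boundedly many fixed rows on all but boundedly many spheres.*

Let $j$ be the largest attained value. Thin accordingly, and let $\Sigma$ be the matrix of the $j$ rows. A row has *coefficient* $g\in\mathbb R^j$ on a set of spheres if it equals $g^\top\Sigma$ there. A coefficient on $j$ or more spheres is unique.

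We first observe the following:

($*$) For each $m$ there is a $\Delta$ such that, far enough along the sequence, every outer row has a coefficient on some $m$ of any $\Delta$ spheres.

Indeed, for a given row, color each set of $j+1$ spheres according to whether that row and the rows of $\Sigma$ are independent on its union. By maximality of $j$, homogeneous sets of the independent color have bounded size. On a homogeneous set of the dependent color, the row has a coefficient on every $j+1$ spheres. These coefficients agree when the sets share $j$ spheres, and hence they all agree. Ramsey's theorem gives ($*$).

If $j=0$, then ($*$) with $m=1$ finishes the step. Suppose that $j\geq1$. By Lemma 4(a), the perturbations of rank at most $j$ lie in a tame class with some bound $t'\ge2$. Put $\mu=(t')^j$ and $m=j\mu$. A row *splits* an increasing list of $2m$ spheres if it has two different coefficients on the first $m$ and the last $m$. Thin so that either every such list is split by an outer row, or none is.

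Suppose that every list is split. Take $3m$ spheres, and divide the middle $m$ into consecutive groups $Y_1,\dots,Y_\mu$ of $j$ spheres each. For every $p$, some row has one coefficient on $Y_1,\dots,Y_p$ and a different one on the next $m$ spheres. Uniqueness of coefficients shows that these $\mu$ rows are distinct. Subtract from each row the combination given by its second coefficient. This perturbation has rank at most $j$. Row $p$ now has a coefficient $g_p\ne0$ on $Y_1,\dots,Y_p$ and vanishes on the later groups.

There are $t'$ consecutive intervals $I_1,\dots,I_{t'}$ of indices on each of which the $g_p$ span the same nonzero space $\Gamma$. To find them, divide $\{1,\dots,\mu\}$ into $t'$ equal intervals. If one has a smaller span than the whole, repeat inside it. The dimension can drop at most $j-1$ times.

From each $I_a$, choose rows whose coefficients form a basis of $\Gamma$. From $Y_{\min I_a}$, choose columns whose images $\bar c$ give a basis of the dual of $\Gamma$. This is possible because the images of any $j$ spheres span $\mathbb R^j$. The resulting square submatrix has block $(a,b)$ equal to $P_aQ_b$ for $b\le a$ and to zero for $b>a$, where all $P_a$ and $Q_b$ are invertible.

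Its inverse, which is obtained by pivoting, is block bidiagonal with invertible blocks

$$Q_a^{-1}P_a^{-1}\quad\text{and}\quad-Q_a^{-1}P_{a-1}^{-1}.$$

The graph of the inverse has $2t'$ layers. Edges join only consecutive layers, and every vertex outside the last layer has a neighbor in the next. A shortest path from the first layer to the last is a chain of length at least $2t'$, a contradiction.

Thus no list is split. Apply ($*$) with $2m$ in place of $m$. Each outer row has a coefficient $g$ on some $2m$ spheres. If it disagreed with $g^\top\Sigma$ on $\Delta$ spheres, it would have a different coefficient on $2m$ of those. Given two disjoint sets of $2m$ spheres, the first $m$ of one precede the last $m$ of the other. The row would therefore split a list. This completes Step 2.

*Step 3: The balls can be enlarged.*

From each outer row, subtract its combination of the rows of $\Sigma$, changing only the columns in the retained spheres. This perturbation has rank at most $j$ and leaves the retained balls unchanged. Every outer row is now adjacent to at most $\Delta$ spheres.

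Call two balls *joined* if an outer row is adjacent to both. Thin so that all pairs are joined or none are. If none are, we have an $(r+1)$-packing.

Otherwise, fix a joining row for each pair. For fixed $\ell$, choose a random ordered list of $\ell+1$ distinct balls from the $N$ available. The probability that the row joining some consecutive pair is adjacent to a third chosen ball is at most $\ell^2\Delta/(N-2)$. For large $N$ there is a choice for which this does not occur. In the graph induced by these balls and the $\ell$ joining rows, a shortest path from the first ball to the last passes through all $\ell$ rows. Since $\ell$ is arbitrary, this contradicts Lemma 4(a). □

We now prove that (d) implies (c). Suppose that a tame class with bound $t$ has unbounded branch-width. Choose matrices $B$ in the class with well-linked sets $X$ whose sizes tend to infinity. At least half of each $X$ forms a 0-packing.

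Apply Lemma 6 successively $t$ times, using Lemma 4(a) to remain in a tame class. We obtain a constant $k$ and matrices $B'$ with $\operatorname{rank}(B-B')\le k$, having $t$-packings in $X$ whose lengths tend to infinity.

If $2k+1$ of the balls had nonempty spheres of radius $t$, shortest paths from their centers would give a direct sum of $2k+1$ chains of length $t+1$. Lemma 4(b) would then contradict the original bound $t$. Thus all but $2k$ of the balls are entire components of the graph of $B'$.

Let $Y$ be the union of half of these components. Then $\kappa_{B'}(Y)=0$, so $\kappa_B(Y)\le2k$. But $|X\cap Y|$ and $|X\setminus Y|$ both tend to infinity, contrary to the choice of $X$. The class therefore has bounded branch-width, and (c) follows from the theorem of [9] stated above.

The last implication is a matrix version of a result of Briański, Král' and Pekárková [3]. We give a direct proof.

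**LEMMA 7.** *The depth of $B$ is bounded by a function of its branch-depth.*

*Proof.* Root a branch-depth tree at its center. We use induction on its height, assuming only that $\kappa_B(Y)\le k$ whenever $Y$ is the leaf set of a union of child subtrees of one node. Take $k\ge1$. Height zero is trivial.

The children of the root partition the rows and columns into parts $R_i\cup C_i$. Choose an index set $I$ that maximizes

$$s=\operatorname{rank}B\Big[\bigcup_{i\in I}R_i,\ \bigcup_{i\notin I}C_i\Big]\le k,$$

and a nonsingular $s\times s$ submatrix $B[P,Q]$ of this matrix. Call the at most $2k$ parts meeting $P\cup Q$ *special*.

Let $r\in R_i$ and $c\in C_{i'}$, where $i\ne i'$ are not special. We may move $i$ into $I$ and $i'$ out of $I$. By maximality, $B[P\cup\{r\},Q\cup\{c\}]$ is singular, so

$$B[r,c]=B[r,Q]\,B[P,Q]^{-1}B[P,c].$$

A perturbation of rank at most $k$ therefore removes all entries between distinct nonspecial parts. The entries between a special part and the other parts can be removed by a perturbation of rank at most $\kappa_B(R_i\cup C_i)\le k$.

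Hence $B$ is a block diagonal matrix plus a matrix of rank at most $k'=k+2k^2$. Each block satisfies the induction hypothesis for its subtree, with $k+2k'$ in place of $k$. The depth of $B$ exceeds the largest depth of a block by at most $k'$. □

This completes the proof of Theorem 1.

## 6. Conclusions

For constraints of bounded branch-depth, exact line search can be performed as follows. The decomposition of the matrix need not be known.

### 6.1. LINE SEARCH ALGORITHM

1. Set $\alpha=0$ and $x=y_0$.
2. Compute the right derivative of the path. It is the projection of $d$ onto the cone of feasible directions at $x$ that are orthogonal to $y_0+\alpha d-x$, all in the weighted inner product [14]. This determines the pattern immediately to the right of $\alpha$.
3. By linear programming, find the largest $\alpha'$ for which the optimality conditions hold with that pattern, allowing free variables to reach their bounds. If there is no largest value, the remaining path is constant; return the best point found, including $x$.
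4. Minimize $f$ on the segment from $x$ to $x(\alpha')$, move to $\alpha'$, and return to step 2.

Each pass uses a new pattern. For rational data, step 2 takes polynomial time [16]. The numbers produced in step 3 have polynomial length, because they solve a linear program formed from the input. Lemmas 2 and 7 now give the following result.

**COROLLARY 1.** *For each fixed bound on the branch-depth, exact line search for a quadratic cost with rational data, convex or not, takes polynomial time.*

In every minor-closed class of unbounded branch-depth, explicit tracing takes superpolynomial time in the worst case. By Remark 2, even the number of valleys of a convex quadratic along its own path is superpolynomial. These lower bounds use widely varying weights and bounds, and they are not running time bounds for line searches that avoid tracing the path. We have not optimized the degree in Lemma 2, and we do not determine which classes have exponential paths.

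## 7. Appendix: Break Points for Minors of Chains

We prove Theorem 2. Consider a minor with $n$ variables of an arbitrarily long chain. Give its own variables the costs

$$c_t(x)=\frac{(x-\alpha d_t)^2}{2w_t}+M\operatorname{dist}(x,[l_t,u_t])^2.$$

Give the variables fixed at zero the cost $Mx^2$, and those projected out the cost $x^2/M$. Minimize the total cost on the chain subspace, without bounds.

As $M\to\infty$, the $n$ retained coordinates converge to the projection for the minor. Indeed, comparison with an extension of that projection shows that they remain bounded and that every limit point is feasible and optimal. A continuous pointwise limit of functions with at most $Q$ affine pieces has at most $Q$ pieces, as one sees by passing to convergent break points. It therefore suffices to treat the penalized problem.

Number the variables $1,\dots,N$ along the chain, and scale so that each row $t$ reads $x_t=x_{t+1}-x_{t-1}$. Let $\xi_t=x_t$ at a column and $\xi_t=c_t'(x_t)$ at a row. The optimality conditions become

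$$\xi_{t+1}=\xi_{t-1}+\phi_t(\alpha,\xi_t),\qquad \xi_0=\xi_{N+1}=0, \tag{11}$$

where $\phi_t$ is $c_t'$ or its inverse. Each $\phi_t$ is continuous, and is strictly increasing and onto in its second argument. At $n$ sites, called *kinked*, it is affine on each region cut out by at most two parallel lines $\xi_t=\gamma(\alpha)$. At the other sites it is affine.

A *pin* is a condition $\xi_t=\gamma(\alpha)$ with $\gamma$ affine. Two pins at distinct sites determine a unique solution of the recurrence for each $\alpha$. This holds because, once $\xi_s$ is fixed, every later value is a strictly increasing, surjective function of $\xi_{s+1}$.

Consider three pins at sites $a<b<c$, with at most $m$ kinked sites strictly between $a$ and $c$. Let $T(m)\ge1$ be the largest number of components of the set of $\alpha$ for which they are compatible, over all such recurrences. Each choice of a region at a single kinked site gives a convex set of $\alpha$, so $T(1)\le3$.

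On an interval of sites containing both its pins and at most $m$ kinked interior sites, a two-pin solution has at most

$$Q(m)=4mT(m)+1$$

pieces. Indeed, it can change slope only at the ends of the components on which it meets one of the $2m$ kink lines.

**LEMMA A1.** *For $m\ge2$, we have $T(m)\le45m^2\,T(\lceil m/2\rceil)$.*

*Proof.* Given three pins, choose $h$ with $a\le h<c$ so that each of $(a,h]$ and $[h+1,c)$ contains at most $\lceil m/2\rceil$ kinked sites. Put $Q=Q(\lceil m/2\rceil)$. The substitution $\xi_t\mapsto(-1)^t\xi_{-t}$ preserves the form of the recurrence, so assume that $b\le h$.

The solution $\xi$ pinned at $a$ and $b$ has at most $Q$ pieces on the sites $a,\dots,h+1$. Let $\eta$ be the solution on $h,\dots,c$ that satisfies $\eta_h=\xi_h$ and the pin at $c$.

For a kink line at a site $g$ with $h<g<c$, let $\zeta$ be the solution pinned to that line and at $c$. It has at most $Q$ pieces on $h,\dots,c$. By uniqueness, $\eta_g$ lies on the line exactly when $\xi_h=\zeta_h$. This set of $\alpha$ has at most $2Q$ components.

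There are at most $2m$ lines, so $\xi$ and $\eta$ are both affine on each of at most $(8m+1)Q$ intervals covering the parameter range. The three pins are compatible exactly when $\xi_{h+1}=\eta_{h+1}$. Hence $T(m)\le9mQ\le45m^2T(\lceil m/2\rceil)$. □

Iteration gives $\log_2T(n)\le(\log_2n)^2+O(\log n)$. The solution of (11) has at most $Q(n)$ pieces, and $x$ is a linear function of it. This proves Theorem 2.
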